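# Maintaining All Stable $k$-Median and $k$-Means Clusterings in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance is $\alpha$-stable if its optimal partition remains the unique optimum whenever distances are stretched by factors of at most $\alpha$. Agarwal, Chang, Munagala, Taylor, and Welzl solved stable instances in fixed-dimensional Euclidean space in time near-linear in the number of points, for a given $k$ and $\alpha\ge 2+\sqrt3$. They asked whether $\alpha$ can be reduced. We show that for $k$-median and $k$-means any constant $\alpha>1$ suffices, that $k$ need not be given, and that the input may change over time.

Fix the dimension $d$ and $\varepsilon>0$, and consider points in $[0,\Delta)^d$ at pairwise distance at least $1$. We prove that such a set is $(1+\varepsilon)$-stable for only $O(\log\Delta)$ values of $k$, which is tight. We then give a deterministic data structure that supports insertions and deletions in $O(\log^2\Delta)$ amortized time. It maintains a list of $O(\log\Delta)$ clusterings that contains the exact optimal partition for every stable $k$. Every listed clustering, stable or not, is optimal for some $(1+\varepsilon)$-perturbation of the input.

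## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of distances, or of squared distances, from the data points to their nearest centers. Both are NP-hard in the plane. In applications the objective is usually a means of finding a meaningful partition, and such a partition should not depend on small errors in the distances. Perturbation stability [BL12, ABS12] formalizes this expectation. The algorithmic goal is then to recover the optimal partition exactly. A good approximation of the cost does not suffice, because it can lose small clusters altogether.

Agarwal, Chang, Munagala, Taylor, and Welzl [ACM+20] showed that exact recovery can be fast. In fixed dimension, and for a constant $\alpha>2+\sqrt3$, they solve $\alpha$-stable instances in $O(nk^2+n\operatorname{polylog}n)$ time. At that level of stability, the diameter of each cluster is at most its distance to the rest of the data. They left smaller $\alpha$ as an open problem. For $\alpha$ close to $1$, the algorithm of Friggstad, Khodamoradi, and Salavatipour [FKS19] runs in polynomial time, with an exponent that grows as $\alpha$ approaches $1$.

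Both algorithms must be told $k$. However, stability is a property of the data *and* of $k$, and a user who believes that the data has a clear clustering rarely knows how many parts it has. Trying every $k$ forfeits the near-linear running time, and so does starting over whenever the data changes. We therefore ask: *How many stable clusterings can a point set have, and can all of them be found, and kept up to date, without knowing $k$?*

### 1.1 Our Results

Fix a dimension $d$ and a constant $\varepsilon>0$. The objective is $k$-median or $k$-means, and centers are either arbitrary points (*continuous*) or data points (*discrete*). The input $X$ is a set of $n$ points in $[0,\Delta)^d$ with pairwise distances at least $1$. Up to scaling, this says that the spread of $X$ is $O(\Delta)$. Following Makarychev and Makarychev [MM20], we call a clustering *$\alpha$-certified* if it is optimal for some $\alpha$-perturbation.

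**Theorem 1.1.** *Let $X$ start empty and undergo insertions and deletions, subject to the conditions above. There is a deterministic data structure with $O(\log^2\Delta)$ amortized update time that maintains a list of $O(\log\Delta)$ center sets with the following properties.*

1. *For every $k$ such that $(X,k)$ is currently $(1+\varepsilon)$-stable, the list contains a set of $k$ centers. Every listed set of that size induces the optimal $k$-clustering, and the cluster of a given point can be reported in $O(\log\Delta)$ time.*
2. *Every listed set induces a $(1+\varepsilon)$-certified clustering.*

Each listed set is stored as $O(1)$ changes to one of $O(\log\Delta)$ explicitly maintained sets. No stability is assumed of the earlier states of $X$. The theorem has two further consequences.

**Static inputs.** Inserting the points one by one yields all $(1+\varepsilon)$-stable clusterings, with every point labeled, in $O(n\log^2\Delta)$ total time. For $k$-median and $k$-means this answers the question of [ACM+20], whose near-linear bounds also allow logarithmic factors in the spread.

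**The number of stable clusterings.** Stability leaves few choices for $k$.

**Corollary 1.2.** *The set $X$ is $(1+\varepsilon)$-stable for $O(\log\Delta)$ values of $k$. For every constant $\alpha>1$, some sets on the line are $\alpha$-stable for $\Omega(\log\Delta)$ values of $k$.*

*Proof.* The upper bound follows from Theorem 1.1. For the lower bound take $X=\{M,M^2,\dots,M^n\}$ with $M=9\alpha$. Let $m=n-k+1$, and let $z\in\{1,2\}$ be the exponent of the objective. Making the largest $k-1$ points singletons costs at most $2(\alpha M^m)^z$ under any $\alpha$-perturbation. Any other $k$-clustering joins one of those points to another point, and so costs at least $(M^{m+1}/4)^z$, which is larger. ∎

**Remark 1.3.** As in [ACM+20], exactness refers to the partition. The listed centers induce it but need not be its optimal centers. The list may also contain values of $k$ that are not stable. The hidden constants depend only on $d$ and $\varepsilon$, but they are very large. We do not treat $k$-center.

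**Techniques.** We drop the constraint on $k$ and charge a price $\lambda$ per center. For each of $O(\log\Delta)$ prices we maintain an approximate local optimum $S_\lambda$ under swaps of constant size. An update raises a suitable potential by $O(\lambda)$ and a swap lowers it by $\Omega(\lambda)$, so there are $O(1)$ amortized swaps per price.

The difficulty is that $|S_\lambda|$ can jump over a long range of values between consecutive prices. Our main structural result is that *a stable $k$ cannot lie deep inside such a jump*: it is within an additive constant of some $|S_\lambda|$. Otherwise, the solution with too many centers would supply many local ways to add centers, and the solution with too few would supply many local ways to remove them, at nearly the same price. A random combination of these would be a different clustering that is too cheap to be consistent with stability.

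Thus every stable clustering is one constant-size swap away from some $S_\lambda$. To find best swaps quickly, we round distances so that the cost becomes a weighted hitting problem on a quadtree. A dynamic program for that problem can be repaired in constant time per level.

### 1.2 Related Work

Stability was introduced by Bilu and Linial [BL12] and brought to center-based clustering by Awasthi, Blum, and Sheffet [ABS12]. Angelidakis, Makarychev, and Makarychev [AMM17] solve discrete $2$-stable instances in general metrics in polynomial time. Cohen-Addad and Schwiegelshohn [CS17] analyzed local search on stable instances. Friggstad et al. [FKS19] used it for $(1+\varepsilon)$-stable instances in doubling metrics, with a finite set of candidate centers and a definition that keeps the optimal centers fixed. They also proved a conditional hardness result in unbounded dimension. Ravichandran and Reyzin [RR26] recently solved the sum-of-radii problem under any constant stability.

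We use two ideas from this literature. One is to charge errors only to the places where two solutions differ [CS17, FKS19, ACM+20]. The other is to replace the distance by a nearby one that suits a data structure [ACM+20].

In fixed dimension, local search is an approximation scheme [CKM19, FRS19], and near-linear-time schemes are known [CFS21, CKSS26]. Our splitting lemma follows the random-partition method of [FRS19]. Cohen-Addad [Coh18] found good swaps by dynamic programming on a quadtree in the static setting. Pricing centers is the Lagrangian method of Jain and Vazirani [JV01]. Our local radius is a variant of that of Mettu and Plaxton [MP03], defined through heavy cells as in Frahling and Sohler [FS05]. Minimizing cost plus a penalty for the distance moved is the device behind Ekeland's variational principle [Eke74].

The dynamic clustering algorithms we know of, such as [HK20, BCF25], maintain approximations for a given $k$. We know of no earlier bound like Corollary 1.2.

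## 2 Definitions and Preliminaries

**Clustering.** Let $z=1$ for $k$-median and $z=2$ for $k$-means. Assume that $\Delta\ge2$ is a power of two, and put $\Omega=[0,\Delta)^d$. Then $n=O(\Delta^d)$. We work on a real RAM.

A *center set* is a finite multiset of allowed points. In the discrete setting these are the points of $X$. In the continuous setting it suffices to use points of $\Omega$, since projecting a center onto the convex hull of $X$ increases no distance to $X$. We write $S\triangle T$ for the symmetric difference, and
$$\operatorname{cost}(Y,x)=\sum_{p\in Y}\|p-x\|^z,\qquad f(S)=\sum_{p\in X}\operatorname{dist}(p,S)^z .$$
A center set $S$ *induces* the partition $\{P_s\}_{s\in S}$ that sends each point to a nearest center, with ties broken arbitrarily.

**Stability.** An *$\alpha$-perturbation* is a function $\tilde\delta$ on point–center pairs with $\|p-x\|\le\tilde\delta(p,x)\le\alpha\|p-x\|$. As in [ACM+20], it need not be symmetric or metric. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. Its cost under $\tilde\delta$ is computed with the best center for each cluster.

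The pair $(X,k)$ is *$\alpha$-stable* if one $k$-clustering is the unique optimum for every $\alpha$-perturbation. The centers may vary with the perturbation. In that case the optimum is the only $\alpha$-certified $k$-clustering. On any instance, an $\alpha$-certified clustering costs at most $\alpha^z$ times the optimum.

**Gain and loss.** Define
$$\operatorname{gain}(S)=\max_x\big(f(S)-f(S+x)\big),\qquad \operatorname{loss}(S)=\min_{s\in S}\big(f(S-s)-f(S)\big).$$
Removing a center cannot decrease the gain. These two quantities let us compare the sizes of solutions.

**Lemma 2.1.** *There is $\eta\in(0,1]$, depending only on $d$, with the following property. If $\operatorname{loss}(S)\ge\nu>0$, $\operatorname{gain}(S)\le4\nu$, and $\operatorname{gain}(T)\le\eta\nu$, then $|T|\ge|S|$.*

*Proof.* We start with a packing bound. For any center set $A$ and $R\ge a>0$, a ball of radius $R$ contains
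$$O\big((R/a)^d\operatorname{gain}(A)/a^z\big)\tag{1}$$
points $p$ with $\operatorname{dist}(p,A)\ge a$. Indeed, cover the ball by $O((R/a)^d)$ cells of diameter $a/2$. Opening a center at one such point saves at least $a^z/2$ for each such point in its cell.

Suppose $|T|<|S|$. Map each center of $T$ to a nearest center of $S$, and let $s$ be outside the image. Let $b$ be the distance from $s$ to the rest of $S$. Then $\operatorname{dist}(s,T)\ge b/2$. Removing $s$ increases the distance of $p\in P_s$ by at most $\min\{b,\,2\operatorname{dist}(p,T)\}$. For the second bound, send $p$ to the image of its nearest center in $T$.

By (1), $O(\nu/(2^jb)^z)$ points of $P_s$ have $2^{j-1}b<\|p-s\|\le2^jb$. Fix a small $\xi<1/4$ and divide $P_s$ into three groups.

- Points with $\|p-s\|>b/\xi$ add $O(\xi\nu)$ to the cost, by a geometric sum over $j$.
- Other points with $\operatorname{dist}(p,T)<\xi b$ have $\|p-s\|>b/4$. They also add $O(\xi\nu)$, by summing over $j\ge-1$.
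- By (1) applied to $T$, there are $O(\xi^{-2d}\eta\nu/(\xi b)^z)$ remaining points. Each adds $O(b^z/\xi)$.

Choosing first $\xi$ and then $\eta$ small makes the total less than $\nu$, a contradiction. ∎

**Certificates.** The next lemma turns an additive guarantee per changed center into exact optimality for a perturbation.

**Lemma 2.2.** *For every $\beta>1$ there is $\kappa_0>0$ with the following property. Let $|S|=k\ge2$ and $\operatorname{loss}(S)\ge\nu>0$, and suppose that*
$$f(T)\ge f(S)-\kappa_0\nu\,|S\triangle T|\quad\text{whenever }|T|=k.$$
*Then $S$ induces a $\beta$-certified clustering. If $(X,k)$ is $\beta^3$-stable, this clustering is the optimum, and $\|p-s'\|>\sqrt\beta\,\|p-s\|$ for all distinct $s,s'\in S$ and all $p\in P_s$.*

The proof is in Appendix A.

**Constants.** With $\beta=(1+\varepsilon)^{1/3}$, set
$$h=\frac4\eta,\quad K=8h^2,\quad C=K+4\sqrt d,\quad \kappa=\frac{\min\{\kappa_0,1/4\}}{2K},\quad E=\frac{8K}\kappa,\quad\gamma=\frac{\kappa}{20E}.$$
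The first three depend only on $d$. We assume $X\neq\emptyset$ in Sections 3 and 4.

## 3 Local Search at a Fixed Price

Fix a price $\lambda>0$. We first cap the cost of each point, so that no center affects the cost by more than $O(\lambda)$.

A dyadic cell $Q$, with midpoint $q$ and side length $\ell(Q)$, is *heavy* if $|X\cap Q|\,\ell(Q)^z\ge\lambda$. Ancestors of heavy cells are heavy. Define the *local radius*
$$r(x)=\min_{Q\text{ heavy}}\big(\|x-q\|+C\ell(Q)\big),$$
which is positive and $1$-Lipschitz. Put
$$D(p,S)=\min\{\operatorname{dist}(p,S),r(p)\},\qquad f_\lambda(S)=\sum_{p\in X}D(p,S)^z,\qquad F_\lambda(S)=f_\lambda(S)+\lambda|S|.$$
Define $\operatorname{gain}_\lambda$ and $\operatorname{loss}_\lambda$ using $f_\lambda$ in place of $f$. Comparing point by point gives $f_\lambda\le f$, $\operatorname{gain}_\lambda\le\operatorname{gain}$, and $\operatorname{loss}_\lambda\le\operatorname{loss}$.

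Call $S$ *steady* if $F_\lambda(T)\ge F_\lambda(S)-\gamma\lambda|S\triangle T|$ for every center set $T$. This section proves the following.

**Theorem 3.1.** *There is a constant $\rho$ such that $S$ is steady whenever $F_\lambda(T)\ge F_\lambda(S)-\gamma\lambda/4$ for all $T$ with $|S\triangle T|\le\rho$.*

### 3.1 Locality of the Capped Cost

Call $S$ a *net* if $\operatorname{dist}(x,S)\le r(x)$ for all $x$. For a net, $f_\lambda(S)=f(S)$ and $\operatorname{gain}_\lambda(S)=\operatorname{gain}(S)$.

**Lemma 3.2.** *If $\operatorname{gain}_\lambda(S)\le K\lambda$, then $S$ is a net.*

*Proof.* Otherwise some heavy cell $Q$ has $\operatorname{dist}(q,S)>C\ell(Q)$. Take a smallest such cell, and let $p\in X\cap Q$. In the minimum defining $r(p)$, every smaller heavy cell contributes at least $\operatorname{dist}(p,S)$, and every other heavy cell contributes at least $C\ell(Q)$. Hence $D(p,S)\ge(C-\sqrt d)\ell(Q)$. Opening a center at a point of $X\cap Q$ gains at least $\lambda\big((C-\sqrt d)^z-d^{z/2}\big)>K\lambda$. ∎

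For $x\in\Omega$, divide the points $p\in X$ with $\|p-x\|\le2r(p)$ into *rings* $R_0(x),R_1(x),\dots$. A point belongs to $R_j(x)$ for the least $j\ge0$ with $\|p-x\|\le2^jr(x)$. By the Lipschitz property,
$$2^jr(x)/4\le r(p)\le2^{j+1}r(x)\qquad\text{for }p\in R_j(x).$$
A cell containing $p$ with side less than $r(p)/(2C)$ is not heavy. Thus $O(1)$ non-heavy cells of side $\Theta(2^jr(x))$ cover the ring, and
$$|R_j(x)|=O\big(\lambda/(2^jr(x))^z\big).\tag{2}$$

The *marginal* of $x$ is
$$m_S(x)=f_\lambda(S)-f_\lambda(S+x)=\sum_{p\in X}\big(D(p,S)^z-\|p-x\|^z\big)_+ .$$
Call $x$ and $y$ *$M$-neighbors* if $\|x-y\|\le M\min\{r(x),r(y)\}$. Every point is its own neighbor, and the radii of $M$-neighbors differ by a factor of at most $M+1$.

**Lemma 3.3.** *For all $S$ and $x$, ring $j$ contributes $O(2^{-j}\lambda)$ to $m_S(x)$, and $0\le m_S(x)=O(\lambda)$. If $M\ge9$ and $S,S'$ contain the same $M$-neighbors of $x$, then $|m_S(x)-m_{S'}(x)|=O(\lambda/\sqrt M)$.*

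*Proof.* Only points in the rings contribute, and $D(p,S)\le r(p)\le\|p-x\|+r(x)$. Together with (2), this proves the first sentence.

For the second, rings with $2^j>\sqrt M$ contribute $O(\lambda/\sqrt M)$ to either marginal. Let $p\in R_j(x)$ with $2^j\le\sqrt M$. We claim that
$$D(p,S')\le D(p,S)+3\cdot2^jr(x)/M.$$
This is clear if $D(p,S)=r(p)$. Otherwise the center $y\in S$ nearest to $p$ satisfies $\|x-y\|\le3\cdot2^jr(x)\le Mr(x)$. If $y$ is an $M$-neighbor of $x$, then $y\in S'$. If it is not, then $r(y)<\|x-y\|/M$, and $D(p,S')\le r(p)\le\|p-y\|+r(y)$. This proves the claim.

The same bound holds with $S$ and $S'$ exchanged. By (2), each of these $O(\log M)$ rings contributes $O(\lambda/M)$ to the difference. ∎

### 3.2 Splitting a Difference into Swaps

Call $S$ *regular* if $\operatorname{gain}(S)\le K\lambda$ and $\operatorname{loss}(S)\ge\lambda/K$. A regular set is a net and has no repeated centers. By Lemma 3.2, a steady set is a net satisfying
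$$\operatorname{gain}(S)\le2\lambda,\qquad\operatorname{loss}(S)\ge\lambda/2,\tag{3}$$
so it is regular.

**Lemma 3.4.** *Distinct centers $s,s'$ of a regular set satisfy $\|s-s'\|=\Omega(r(s))$. Consequently, any point has $O_M(1)$ $M$-neighbors in a regular set.*

*Proof.* Suppose $u=\|s-s'\|\le r(s)$. Since the set is a net, $P_s$ is contained in the rings of $s$. By (2), moving $P_s$ to $s'$ costs $O(\lambda u/r(s))$. This must be at least $\lambda/K$. The second statement follows by packing. ∎

**Lemma 3.5.** *There is a constant $\rho$ such that, for regular $S$ and $T$, the set $U=S\triangle T$ can be partitioned into parts $P$ of size at most $\rho$ with*
$$\sum_P\big(F_\lambda(S\triangle P)-F_\lambda(S)\big)\le F_\lambda(T)-F_\lambda(S)+\gamma\lambda|U|/4 .$$

*Proof.* Fix $M$ so that the error in Lemma 3.3 is at most $\gamma\lambda/8$. Let $L$ be a large integer, and choose $a\in\{0,\dots,L-1\}$ uniformly. Put $x\in U$ in *band* $b$ if $2^{bL-a}\le r(x)<2^{(b+1)L-a}$. Divide band $b$ into parts by a randomly shifted grid of side $L\,2^{(b+1)L-a}$. By Lemma 3.4, each part has $O((L2^L)^d)$ elements.

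Call $x$ *interior* if all its $M$-neighbors in $U$ lie in its own part. The probability that $x$ is not interior is $O(M/L)$. Fix an outcome with $O(M|U|/L)$ non-interior elements.

Order $U$ arbitrarily, and transform $S$ into $T$ by toggling its elements in that order. For each part $P$, also transform $S$ into $S\triangle P$ in the same order. Each $x\in U$ is toggled once in the first process and once in the process for its part. Each time, $F_\lambda$ changes by $\pm(\lambda-m_H(x))$, where $H$ is the current set without $x$.

If $x$ is interior, the two sets $H$ contain the same $M$-neighbors of $x$, so the two changes differ by at most $\gamma\lambda/8$. Otherwise they differ by $O(\lambda)$. Sum over $x$ and take $L$ large. ∎

From now on $M$ and $\rho$ are as in this proof, and "neighbor" means $M$-neighbor.

*Proof of Theorem 3.1.* Let $T$ minimize $F_\lambda(T)+\gamma\lambda|S\triangle T|$. A minimizer exists because its size is bounded and its new centers can be taken in the convex hull of $X$. Both $S$ and $T$ have $\operatorname{gain}_\lambda\le2\lambda$ and $\operatorname{loss}_\lambda\ge\lambda/2$, so both are regular by Lemma 3.2.

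The sum in Lemma 3.5 has at most $|U|$ terms, each at least $-\gamma\lambda/4$. Hence $F_\lambda(T)\ge F_\lambda(S)-\gamma\lambda|U|/2$. The minimum value is therefore at least $F_\lambda(S)$, which says that $S$ is steady. ∎

## 4 Every Stable $k$ Is Close to a Price

Let $\Lambda$ consist of the powers of $1+\gamma$ between $1/(4h)$ and $hN(\sqrt d\Delta)^z$, where $N=O(\Delta^d)$ is an upper bound on $n$. Thus $|\Lambda|=O(\log\Delta)$.

**Theorem 4.1.** *There is a constant $\tau_0$ with the following property. For each $\lambda\in\Lambda$, let $S_\lambda$ be steady at price $\lambda$. If $k\ge2$ and $(X,k)$ is $(1+\varepsilon)$-stable, then $\big||S_\lambda|-k\big|\le\tau_0$ for some $\lambda\in\Lambda$. This $\lambda$ can be chosen suitable for $k$, as defined below.*

### 4.1 A Quantitative Form of Stability

Fix such a $k$. Let $X_1,\dots,X_k$ be the optimal clusters, let $O=\{o_1,\dots,o_k\}$ be optimal centers, and let $\mu=\operatorname{loss}(O)$.

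If $o$ attains this loss, optimality gives $\operatorname{gain}(O)\le\operatorname{gain}(O-o)\le\mu$. Two points share a center in $O-o$, so $\operatorname{gain}(O-o)\ge1/4$. Thus $1/4\le\mu\le N(\sqrt d\Delta)^z$.

Call $\lambda$ *suitable* if $\mu/h\le\lambda\le h\mu$. For suitable $\lambda$, Lemma 2.1, with $O$ in either role, gives
$$\operatorname{gain}(T)\le\lambda/h^2\ \Longrightarrow\ |T|\ge k,\tag{4}$$
$$\operatorname{gain}(T)\le4h^2\lambda\ \text{ and }\ \operatorname{loss}(T)\ge h^2\lambda\ \Longrightarrow\ |T|\le k.\tag{5}$$

Call $T$ *tight* if $f_\lambda(T')\ge f_\lambda(T)-2\kappa\lambda|T\triangle T'|$ whenever $|T'|=|T|$.

**Lemma 4.2.** *At any price, a tight regular set with at least two centers satisfies the hypothesis of Lemma 2.2.*

*Proof.* Take $\nu=\lambda/K$, and use $f(T')\ge f_\lambda(T')$, $f(T)=f_\lambda(T)$, and $2\kappa K\le\kappa_0$. ∎

**Lemma 4.3.** *Let $\lambda$ be suitable and let $H$ be any center set. Let $\varphi$ be a function on center sets whose marginals are within $\kappa\lambda$ of those of $f_\lambda$. Then every minimizer $T$ of*
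$$\Phi(T)=\varphi(T)+2h^2\lambda(|T|-k)_++\kappa\lambda|T\triangle H|$$
*has exactly $k$ centers, is tight, and satisfies $\operatorname{gain}_\lambda(T)\le3h^2\lambda$ and $\operatorname{loss}_\lambda(T)\ge\lambda/(2h^2)$. In particular, $T$ is regular and induces the optimal clustering.*

*Proof.* Minimality gives $\operatorname{gain}_\lambda(T)\le(2h^2+2\kappa)\lambda\le3h^2\lambda$, so $T$ is a net. If $|T|<k$, minimality gives $\operatorname{gain}(T)\le2\kappa\lambda$, contradicting (4). If $|T|>k$, it gives $\operatorname{loss}(T)\ge(2h^2-2\kappa)\lambda$, contradicting (5). So $|T|=k$. Tightness follows from minimality and the triangle inequality for symmetric differences.

Suppose removing some $s$ raises $f_\lambda$ by less than $\lambda/(2h^2)$. By tightness,
$$\operatorname{gain}_\lambda(T-s)\le\lambda/(2h^2)+4\kappa\lambda\le\lambda/h^2.$$
Then $T-s$ is a net with $k-1$ centers, contradicting (4). The last assertion follows from Lemmas 4.2 and 2.2. ∎

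A cluster may have many nearly optimal centers, and for $k$-median these need not be close together. We therefore compare solutions by cost rather than by position.

Call $x$ *good for $X_i$* if $\operatorname{cost}(X_i,x)\le\operatorname{cost}(X_i,o_i)+\kappa\lambda$. A *reference* for $H$ is a set $B=\{b_1,\dots,b_k\}$ such that:

- each $b_i$ is good for $X_i$; and
- if $b_i\notin H$, then $b_i=o_i$ and $H$ contains no center good for $X_i$.

Every $H$ has a reference, and $|B\setminus H|$ counts the clusters for which $H$ has no good center. Write $\operatorname{ex}(H)=|H|-k$.

**Lemma 4.4.** *Let $\lambda$ be suitable. No point is good for two clusters. If $B$ is a reference for $H$, then $B$ is regular and*
$$F_\lambda(H)-F_\lambda(B)\ge\kappa\lambda|B\setminus H|-K\lambda|\operatorname{ex}(H)|.\tag{6}$$

*Proof.* No point $x$ is even within $4\kappa\lambda$ of optimal for two clusters $X_i$ and $X_j$. Otherwise $O-o_i-o_j+x$ would have $k-1$ centers and cost at most $f(O)+8\kappa\lambda$. Its gain would be at most $8\kappa\lambda$, contradicting (4).

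Apply Lemma 4.3 with $\varphi=f_\lambda$, and let $t_i\in T$ be the center serving $X_i$. By tightness, $t_i$ is within $4\kappa\lambda$ of optimal for $X_i$. Thus $t_i\ne b_j$ for $i\ne j$. We claim that
$$\Phi(T)=\sum_i\operatorname{cost}(X_i,t_i)+\kappa\lambda|T\triangle H|\ \ge\ \sum_i\operatorname{cost}(X_i,b_i)+\kappa\lambda|B\setminus H|.\tag{7}$$
Consider each index $i$.

- Suppose $b_i\notin H$, so $b_i$ is optimal for $X_i$. Either $t_i\in T\setminus H$, or $t_i\in H$ and $t_i$ is not good. Either case supplies the extra $\kappa\lambda$.
- Suppose $b_i\in H$ and $b_i\ne t_i$. Then $b_i\in H\setminus T$, which pays for the advantage of at most $\kappa\lambda$ that $t_i$ has over $b_i$.

No element of $T\triangle H$ is used twice, so (7) holds.

The set $B$ is also a reference for itself. With $H=B$, inequality (7) gives
$$\min\Phi\ge\sum_i\operatorname{cost}(X_i,b_i)\ge f_\lambda(B)=\Phi(B).$$
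So $B$ is a minimizer for $H=B$, and hence is regular. Moreover $f_\lambda(B)=\sum_i\operatorname{cost}(X_i,b_i)$. For general $H$, inequality (6) now follows from $\Phi(H)\ge\Phi(T)$ and (7). ∎

### 4.2 Mixing Two Prices

*Proof of Theorem 4.1.* By (3) and Lemma 2.1, we have $|S_\lambda|\ge k$ for $\lambda\le2\mu/h$, and $|S_\lambda|\le k$ for $\lambda\ge h\mu/2$. So there are consecutive suitable prices $\lambda$ and $\lambda'=(1+\gamma)\lambda$ such that $S^+=S_\lambda$ and $S^-=S_{\lambda'}$ satisfy $|S^+|\ge k\ge|S^-|$.

Put $n^\pm=|\operatorname{ex}(S^\pm)|$, and assume for contradiction that both exceed $\tau_0$. We work at price $\lambda$ and write $F=F_\lambda$. By (3), both $S^+$ and $S^-$ are regular at this price.

**Each solution is close to its reference.** Fix a sign $\sigma$. Let $B^\sigma$ be a reference for $S^\sigma$, and put $e=|B^\sigma\triangle S^\sigma|$.

The set $S^\sigma$ is steady at its own price. There its capped cost equals its true cost, and the capped cost of $B^\sigma$ is at most its true cost. At price $\lambda$ both sets are nets. Since the prices differ by at most $\gamma\lambda$, we get
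$$F(S^\sigma)-F(B^\sigma)\le\gamma\lambda' e+\gamma\lambda e\le3\gamma\lambda e.\tag{8}$$
Also $|B^\sigma\setminus S^\sigma|\ge(e-n^\sigma)/2$. Combining (6) and (8) gives $(\kappa/2-3\gamma)e\le2Kn^\sigma$, so
$$e\le En^\sigma.\tag{9}$$

**Splitting.** Apply Lemma 3.5 with $S=B^\sigma$ and $T=S^\sigma$. For each part $P$, define
$$j(P)=\operatorname{ex}(B^\sigma\triangle P),\qquad w(P)=F(B^\sigma\triangle P)-F(B^\sigma)+\gamma\lambda|P|-\kappa\lambda|P\cap B^\sigma|.$$
Then $\sum_Pj(P)=\operatorname{ex}(S^\sigma)$, and $|w(P)|=O(\rho\lambda)$. By Lemma 3.5, (8), and (9),
$$\sum_Pw(P)\le5\gamma\lambda e-\kappa\lambda|B^\sigma\setminus S^\sigma|\le\kappa\lambda\big(n^\sigma/4-|B^\sigma\setminus S^\sigma|\big).$$
For $\sigma=+$ this is at most $\kappa\lambda n^+/4$. For $\sigma=-$ it is at most $-3\kappa\lambda n^-/4$, because $|B^-\setminus S^-|\ge n^-$.

Now consider the parts of both signs together, each labeled with its sign. A part *touches* $X_i$ if it contains a neighbor of $b_i^+$ or $b_i^-$. A part $P$ *disturbs* a different part $P'$ if at least one of the following holds:

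1. a point of $P$ is a neighbor of a point of $P'$;
2. $P$ and $P'$ touch a common cluster;
3. a point of $P$ is good for a cluster that $P'$ touches.

The four sets $S^\pm$ and $B^\pm$ are regular, and a point is good for at most one cluster. By Lemma 3.4, each part therefore disturbs at most a constant number $D_0$ of others.

For a collection $\mathcal A$ of parts, put
$$Z(\mathcal A)=\sum_{P\in\mathcal A}w(P)+K\lambda\Big|\sum_{P\in\mathcal A}j(P)\Big|.$$

**If no part of $\mathcal A$ disturbs another, then $Z(\mathcal A)\ge0$.** Let $b_i=b_i^+$ if a part of $\mathcal A$ with sign $+$ touches $X_i$, and let $b_i=b_i^-$ otherwise. Put $B=\{b_1,\dots,b_k\}$.

Let $x$ lie in a part of $\mathcal A$ with sign $\sigma$. Because condition 2 never occurs, $B$ and $B^\sigma$ contain the same neighbors of $x$. In particular, they agree on whether they contain $x$.

Obtain $H$ from $B$ by toggling the elements of all parts of $\mathcal A$, one at a time. Because condition 1 never occurs, each toggle sees the same neighbors as it does in the passage from $B^\sigma$ to $B^\sigma\triangle P$. Lemma 3.3 gives
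$$F(H)-F(B)\le\sum_{P\in\mathcal A}w(P)+\kappa\lambda|B\setminus H|.\tag{10}$$

We check that $B$ is a reference for $H$. Suppose $b_i$ is removed by a part $P$ of sign $\sigma$. Then $b_i=b_i^\sigma\notin S^\sigma$. So $b_i=o_i$, and $P$ adds no center good for $X_i$. No other part of $\mathcal A$ adds one, because $P$ touches $X_i$ and condition 3 never occurs. The other centers of $B$ are good for other clusters, and hence not for $X_i$.

Since $\operatorname{ex}(H)=\sum_{P\in\mathcal A}j(P)$, inequalities (6) and (10) give $Z(\mathcal A)\ge0$.

**A random collection has $Z<0$.** Let $m\le\tau_0$ be a large constant. Select each part of sign $\sigma$ independently with probability $m/n^\sigma$. The expected sum of the $w(P)$ is at most $-\kappa\lambda m/2$. The sum of the $j(P)$ has mean zero and, by (9), variance at most $2E\rho m$.

Discard every selected part that disturbs another selected part. In expectation at most $2Em$ parts are selected, and at most $2Em\cdot D_0m/\tau_0$ are discarded. Each discarded part changes $Z$ by $O(\rho\lambda)$. The remaining collection satisfies
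$$\mathbb E[Z]\le\lambda\Big(-\kappa m/2+K\sqrt{2E\rho m}+O(\rho ED_0m^2/\tau_0)\Big).$$
Choosing first $m$ and then $\tau_0$ large makes this negative, a contradiction. ∎

## 5 Efficient Implementation

We maintain a separate structure for each $\lambda\in\Lambda$. An *$(a,b)$-swap* adds $a$ centers and removes $b$.

**Theorem 5.1.** *Fix constants $\tau$ and $\gamma'>0$. There is a function $\hat f_\lambda$ on center sets, determined by $X$ and $\lambda$, whose marginals are within $\gamma'\lambda$ of those of $f_\lambda$. One can maintain $X$ and a center set $S$ so that each of the following takes $O(\log\Delta)$ time:*

- *inserting or deleting a point or a center;*
- *given $a+b\le\tau$, finding an $(a,b)$-swap that minimizes $\hat f_\lambda$, together with the change it causes.*

### 5.1 Maintaining the Best Swap

**Rounding.** Let $\delta$ be a small constant power of $1/2$. Cells of *level $i$* have side $2^i$. We use levels $i_0\le i\le i_1$, where
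$$N(2^{i_0}/\delta)^z\le\delta\lambda,\qquad 2^{i_0}\le1,\qquad 2^{i_1}\ge\max\{\Delta,\,4C\lambda^{1/z}\}.$$
This requires $O(\log\Delta)$ levels. A nonempty cell of side at least $\lambda^{1/z}$ is heavy, so
$$r(p)\le4C\lambda^{1/z}\qquad\text{for all }p\in X.\tag{11}$$

For each level-$i$ cell $Q$ and each multiple $t$ of $2^i$ in $[2^i/\delta,\,2^{i+1}/\delta)$, the *zone* $(Q,t)$ is the union of the level-$i$ cells whose midpoints are within distance $t$ of $q$. The zone is *dead* if some heavy cell $Q'$ of level at least $i$ satisfies
$$\|q-q'\|+C\ell(Q')\le t+2C\,2^i,$$
and it is *live* otherwise. A live zone has weight $|X\cap Q|\big((t+2^i)^z-t^z\big)$, and a dead zone has weight zero. Let $\hat f_\lambda(S)$ be the total weight of the zones containing no center of $S$.

For $p\in X\cap Q$ we have three facts.

- (a) If $(Q,t)$ is dead, then $r(p)\le(1+O(\delta))t$.
- (b) If $(Q,t)$ is live, then $r(p)>t$.
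- (c) If $(Q,t)$ is live and contains $x$, then $r(x)>2^i$.

Fact (a) is immediate. For (b) and (c), suppose the conclusion fails and take the heavy cell attaining $r(p)$ or $r(x)$. If its level is below $i$, replace it by its level-$i$ ancestor. Since $C\ge1+\sqrt d$, the resulting cell makes the zone dead.

The intervals $[t,t+2^i)$ tile $[2^{i_0}/\delta,\,2^{i_1+1}/\delta)$, and $D(p,S)$ is below the upper end by (11). By (a) and (b), $p$ pays for radius $t$ if $D(p,S)\ge(1+O(\delta))t$, and does not pay if $D(p,S)\le(1-O(\delta))t$. Its contribution to $\hat f_\lambda(S)$ is therefore
$$D(p,S)^z\pm O\big(\delta\,r(p)^z+\delta\lambda/N\big).$$

By (b) and (c), adding $x$ can change this contribution only if $p\in R_j(x)$ with $2^j\le8/\delta$. By (2), each such ring causes error $O(\delta\lambda)$ in the marginal of $x$. By Lemma 3.3, the remaining rings contribute $O(\delta\lambda)$ to $m_S(x)$. The total error is $O(\delta\log(1/\delta)\lambda)$, which is at most $\gamma'\lambda$ for small $\delta$.

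**The table.** A *pattern* at level $i$ is a list of at most $\tau$ level-$i$ cells meeting $\Omega$, each marked $+$ or $-$. Cells may repeat. A *realization* adds an allowed center in the cell of each $+$ entry, and removes a distinct center of $S$ from the cell of each $-$ entry.

Link two entries if their cells are within distance $8\cdot2^i/\delta$. No zone of level at most $i$ meets two unlinked cells. For a pattern $\pi$ that is connected under these links, let $V_i(\pi)$ be the least change, over its realizations, in the weight of center-free zones of level at most $i$. The value is $\infty$ if there is no realization.

The change $c_i(\pi)$ at level $i$ itself does not depend on the realization. It is computed in $O(1)$ time from the nearby zone weights and the numbers of centers in nearby cells. At level $i_0$, we have $V_{i_0}(\pi)=c_{i_0}(\pi)$ if $\pi$ is realizable. At higher levels,
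$$V_i(\pi)=c_i(\pi)+\min_{\pi'}\ \sum_{\text{components }\pi''\text{ of }\pi'}V_{i-1}(\pi''),$$
where $\pi'$ ranges over the $O(1)$ ways of replacing each entry by a child cell. The recurrence is exact because distinct components share no cell and no zone of level below $i$.

A single top-level cell contains $\Omega$. Its pattern with $a$ plus signs and $b$ minus signs gives the best $(a,b)$-swap, which we recover by following the minimizers down. In the continuous setting, new centers are placed at midpoints of level-$i_0$ cells.

**Updates.** Suppose all cells of a pattern are farther than $8\cdot2^i/\delta$ from $X\cup S$. Then its value is $0$ if centers are continuous and all signs are $+$, and $\infty$ otherwise. Every other connected pattern is stored at a nearby node of the quadtree on $X\cup S$, with $O(1)$ patterns per node. Nodes also store their numbers of points and centers, and a representative of each.

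An update at a location $x$ changes the counts of one cell per level. Whether a level-$i$ zone is live depends only on cells of side $O(2^i)$ within distance $O(2^i)$. Hence only zones and patterns within distance $O(2^i)$ of $x$ can change at level $i$, and there are $O(1)$ of them. We find them by descending from the root, keeping the nodes near $x$ at each level, and we recompute them from the bottom up. This proves Theorem 5.1. ∎

### 5.2 Maintaining the List

*Proof of Theorem 1.1.* Use Theorem 5.1 with $\gamma'=\gamma/(16\rho)$ and a sufficiently large constant $\tau\ge\rho$. Write $\hat F_\lambda(S)=\hat f_\lambda(S)+\lambda|S|$. If $X$ is empty, all center sets and the list are empty. Otherwise, after each update we do the following for every $\lambda\in\Lambda$.

1. In the discrete setting, if the deleted point was a center of $S_\lambda$, remove it.
2. While some swap of size at most $\rho$ lowers $\hat F_\lambda(S_\lambda)$ by more than $\gamma\lambda/8$, perform it.
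3. For every $k\ge2$ with $\big|k-|S_\lambda|\big|\le\tau_0$, find $T$ minimizing $\hat f_\lambda(T)+\kappa\lambda|T\triangle S_\lambda|$ subject to $|T|=k$ and $|T\triangle S_\lambda|\le\tau$.
4. List such a $T$ if its gain under $\hat f_\lambda$ is at most $K\lambda/2$ and its loss under $\hat f_\lambda$ is at least $2\lambda/K$.

We also list one arbitrary point of $X$, to represent $k=1$.

**Running time.** Steps 3 and 4 take $O(1)$ operations of Theorem 5.1. To test $T$, we apply its swap, query, and undo the swap.

For Step 2, use the nonnegative potential $F_\lambda(S_\lambda)$. Each swap lowers it by at least $\gamma\lambda/16$. When the loop ends, the hypothesis of Theorem 3.1 holds, so $S_\lambda$ is steady and hence a net. Every point then pays its uncapped distance, so a change of $r$ at the next update cannot raise its payment. A new point pays $O(\lambda)$ by (11), and Step 1 costs $O(\lambda)$ by Lemma 3.3.

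There are thus $O(1)$ amortized swaps per update and price. The total is $O(\log^2\Delta)$ amortized time.

**The restriction to $\tau$ changes is harmless.** Let $T$ minimize the objective of Step 3 over all sets of size $k$. Adding or removing at most $\tau_0$ arbitrary centers produces a set of size $k$, so Lemma 3.3 gives
$$\hat F_\lambda(T)+\kappa\lambda|T\triangle S_\lambda|\le\hat F_\lambda(S_\lambda)+O(\tau_0\lambda).$$
Steadiness gives $\hat F_\lambda(T)\ge\hat F_\lambda(S_\lambda)-2\gamma\lambda|T\triangle S_\lambda|$. Hence $|T\triangle S_\lambda|=O(\tau_0/\kappa)\le\tau$.

Step 3 therefore finds a minimizer over all sets of size $k$. By the triangle inequality, that minimizer is tight.

**Every listed set is certified.** A set that passes Step 4 has $\operatorname{gain}_\lambda\le K\lambda$ and $\operatorname{loss}_\lambda\ge\lambda/K$, so it is regular. By Lemmas 4.2 and 2.2, it induces a $\beta$-certified clustering. If its size is stable, this clustering is the optimum.

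**Every stable $k$ is listed.** Take the suitable price $\lambda$ given by Theorem 4.1, and apply Lemma 4.3 with $\varphi=\hat f_\lambda$ and $H=S_\lambda$. Minimizers of $\Phi$ exist because $\hat f_\lambda$ takes finitely many values, and they all have size $k$. So the set $T$ found in Step 3 is one of them. It satisfies
$$\operatorname{gain}_\lambda(T)\le3K\lambda/8,\qquad\operatorname{loss}_\lambda(T)\ge4\lambda/K,$$
and therefore passes Step 4.

**Queries.** For a stable $k$, the last statement of Lemma 2.2 shows that any $\sqrt\beta$-approximate nearest center of $p\in X$ is the center of its optimal cluster. We apply the stored swap, run the standard $O(\log\Delta)$-time approximate nearest-neighbor search in the quadtree [Har11], and undo the swap. ∎

## A Appendix: Proof of Lemma 2.2

Let $\zeta<1/8$ be a small constant depending on $\beta$. For $s\in S$, let $b_s$ be its distance to the rest of $S$, and let $a_s=\operatorname{cost}(P_s,s)$. Let $N_s$ be the open ball of radius $b_s/2$ about $s$. These balls are disjoint. Every $P_s$ is nonempty, since $\operatorname{loss}(S)>0$.

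**The perturbation.** Call $s$ *cheap* if $a_s\le\zeta^2\nu/16$. Let $c_s$ be an optimal center of $P_s$ if $s$ is cheap, and let $c_s=s$ otherwise.

For cheap $s$, the bound $\nu\le2a_s+2|P_s|b_s^z$ on the cost of removing $s$ gives $|P_s|b_s^z\ge\nu/4$. Also $|P_s|\,\|s-c_s\|^z\le4a_s$. Hence, for every $s$,
$$\|s-c_s\|\le\zeta b_s.$$

Define $\tilde\delta(p,c_s)=\|p-c_s\|$ for $p\in P_s$, and $\tilde\delta(p,x)=\beta\|p-x\|$ for all other pairs.

Consider a competing set $T$ of $k$ centers with an assignment $p\mapsto t(p)$. By projection we may assume $T\subset\Omega$. For $p\in P_s$, put $u_p=\|p-c_s\|$ and $v_p=\|p-t(p)\|$. Let $Y$ be the set of points $p\in P_s$, over all $s$, with $t(p)\ne c_s$, and let $W=\sum_{p\in Y}(u_p^z+v_p^z)$. It suffices to prove
$$\sum_{p\in X}(u_p^z-v_p^z)\le\frac{\beta-1}{\beta+1}\,W.\tag{12}$$
Indeed, (12) gives $\sum_Yu_p^z\le\beta\sum_Yv_p^z$, so the competitor is no better under $\tilde\delta$.

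**Counting changed centers.** Call $s$ *matched* if $N_s$ contains exactly one center $t_s$ of $T$, and either $t_s=s$, or $s$ is cheap and $\|t_s-s\|\le2\zeta b_s$. Call $s$ *crowded* if $N_s$ contains at least two centers of $T$. Call $s$ *lost* in all remaining cases.

If $s$ is lost, then $P_s\subseteq Y$, and $P_s$ contributes at least $\zeta^2\nu/16$ to $W$. For non-cheap $s$ this is the definition of cheapness. For cheap $s$, every center of $T$ is at least $\zeta b_s$ from $c_s$, so the contribution is at least $|P_s|(\zeta b_s)^z/2\ge\zeta^2\nu/8$.

Since $|T|=|S|$, there are no more crowded balls than empty balls, and the center of every empty ball is lost. Obtain $T'$ from $T$ by replacing $t_s$ with $s$ for each matched $s$. Then
$$|S\triangle T'|\le64W/(\zeta^2\nu).$$

**Comparing costs.** For matched $s$, call $p\in P_s$ *loyal* if $t(p)=t_s$, and let $L_s$ be the rest of $P_s$. Points of unmatched clusters are not loyal. Let $v'_p$ be the distance from $p$ to the center of $T'$ that corresponds to $t(p)$. Apply the hypothesis to $T'$ and cancel the terms of the loyal points:
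$$\sum_{s\text{ unmatched}}a_s+\sum_{s\text{ matched}}\operatorname{cost}(L_s,s)\le\sum_{p\text{ not loyal}}(v'_p)^z+\frac{64\kappa_0W}{\zeta^2}.$$
We have $\operatorname{cost}(P_s,c_s)\le a_s$ for every $s$, and $\operatorname{cost}(P_s,c_s)\le\operatorname{cost}(P_s,t_s)$ for matched $s$. Therefore
$$\sum_{p\in X}(u_p^z-v_p^z)\le\sum_{p\text{ not loyal}}\big((v'_p)^z-v_p^z\big)+\sum_{s\text{ matched}}\big(\operatorname{cost}(L_s,t_s)-\operatorname{cost}(L_s,s)\big)+\frac{64\kappa_0W}{\zeta^2}.$$

A nonzero term of the first sum has $p\in P_s$ and $t(p)=t_{s'}$ for some matched $s'\ne s$. Then $p\in Y$ and $u_p+v_p\ge b_{s'}/4$, while $|v'_p-v_p|\le2\zeta b_{s'}$.

A point $p\in L_s$ has $t(p)\notin N_s$. Then $p\in Y$ and $u_p+v_p\ge b_s/4$, while $\|p-t_s\|$ and $\|p-s\|$ are both within $3\zeta b_s$ of $u_p$.

Both sums are thus $O(\zeta W)$. Choosing first $\zeta$ and then $\kappa_0$ small proves (12).

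**The margin.** Suppose $(X,k)$ is $\beta^3$-stable, so that $\{P_s\}$ is the optimal clustering. We adapt the center-proximity argument of [ABS12].

Assume that $\|p-c_{s'}\|\le\beta\|p-c_s\|$ for some $p\in P_s$ and $s'\ne s$. By the first part, each $c_s$ is a best center for $P_s$ under $\tilde\delta$. In particular $P_s\ne\{p\}$, since otherwise $c_s=p=c_{s'}$.

Multiply $\tilde\delta(y,x)$ by $\beta^2$ for all $y\in P_s$ and all $x$, except for the pair $(p,c_{s'})$. The result is a $\beta^3$-perturbation. Under it, the other clusters keep their best centers, and one of $c_s,c_{s'}$ is a best center for $P_s$. In either case, moving $p$ to $P_{s'}$ does not increase the cost. This contradicts uniqueness.

Hence $\|p-c_{s'}\|>\beta\|p-c_s\|$. Both $\|s-c_s\|$ and $\|s'-c_{s'}\|$ are at most $\zeta\|s-s'\|\le2\zeta\|p-s'\|$. It follows that
$$(1+2\zeta+2\beta\zeta)\,\|p-s'\|>\beta\,\|p-s\|,$$
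which gives the stated margin for small $\zeta$. ∎
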